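# Approximating spherical tensors beyond vectors with permutation-symmetric scalar-based networks has quadratic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant tensor of a 3D point cloud can be written as a sum of invariant scalars multiplied by simple tensors. For $n$ identical points a vector needs $n$ terms. The known expansion at angular order $\lambda$ needs about $n^\lambda$, and its linear-cost simplifications are not universal. We determine the cost of this approach for networks in which arbitrary continuous scalars are free, tensors are combined by sums and continuous $O(3)$-equivariant maps, and the wiring is fixed and permutation symmetric. For every fixed tensor type other than proper scalars and proper vectors, the worst-case cost of uniform approximation on compact sets is $\Theta(n^2)$. The lower bound allows any depth, any angular momenta and target-dependent parameters. The upper bound is attained by a model built on pairs of atoms, and includes all symmetric configurations. We also show that the cost falls to $O(n)$ if the wiring need not be symmetric. On the other hand, representing proper tensors exactly by Clebsch–Gordan contractions and smooth scalars can require $\binom{n+\lambda-1}{\lambda}$ scalars.

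## I. Introduction

Dipoles, polarizabilities and other response properties of matter transform as tensors under rotations and reflections. A machine-learning model can respect this behavior by placing its flexible part in invariant scalar functions, which then multiply a few tensors built from the atomic positions. Scalar models are simple and well developed, so the value of this strategy depends on how much tensor algebra remains to be done.

For vectors the answer is known. Villar *et al.* [1] showed that a permutation-invariant equivariant vector has the form

$$
\boldsymbol h=\sum_{j=1}^n f\big(\boldsymbol r_j,[\boldsymbol r_k]_{k\ne j}\big)\,\boldsymbol r_j , \tag{1}
$$

with one scalar function shared by all atoms.

Our starting point is the work of Domina, Bigi, Pegolo and Ceriotti [2], who extended Eq. (1) to spherical tensors of any order $\lambda$ by means of maximal Clebsch–Gordan (CG) couplings. Their expansion runs over $\lambda$-tuples of atoms, and the frame average that they discuss as an alternative runs over triplets. They therefore proposed the $\lambda$-MCoV model, which sums over the neighbors to obtain three vectors and a few correction tensors. Its cost is linear in $n$, but it is not a universal approximator. This leaves open whether a better construction could be both universal and as cheap as Eq. (1), and, if not, what the right scaling is.

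We answer both questions for networks whose wiring is fixed and symmetric under permutations of the atoms. First, Eq. (1) has no linear-cost analogue for any proper tensor with $\lambda\ge2$ or for any pseudotensor. Even with perfect scalars, a network of cost $o(n^2)$ makes an error as large as the target itself on some clouds. Second, cost $O(n^2)$ suffices for every order and parity. The exponent thus rises from one to two immediately after vectors, and does not grow further with $\lambda$.

Section II defines the networks and states the results. Section III describes the quadratic model and compares our results with earlier work. The main text gives the ideas of the proofs, and the Appendices give them in full.

## II. Methods

### A. Definitions

A cloud is a tuple $X=(\boldsymbol r_1,\dots,\boldsymbol r_n)\in(\mathbb R^3)^n$. The group $O(3)$ acts on all positions at once, and a permutation $\pi\in S_n$ moves the $j$-th entry to place $\pi(j)$. The symmetry group $G(X)\subset O(3)$ consists of the transformations that preserve the multiset of positions. A cloud is *collinear* if it lies on a line through the origin. For any other cloud, $G(X)$ is finite.

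Let $V$ be the space of spherical tensors of order $\lambda$, either proper or pseudo. A *target* is a continuous map $\boldsymbol T:(\mathbb R^3)^n\to V$ such that

$$
\boldsymbol T(QX)=Q\,\boldsymbol T(X),\qquad \boldsymbol T(\pi X)=\boldsymbol T(X)
$$

for all $Q\in O(3)$ and $\pi\in S_n$. In particular, $\boldsymbol T(X)$ is fixed by $G(X)$.

Following Ref. [2], we write $\boldsymbol a_1\tilde\otimes\cdots\tilde\otimes\boldsymbol a_\ell$ for the maximal coupling of $\ell$ vectors. We identify it with the symmetric traceless part of their tensor product. If a complex vector satisfies $\boldsymbol\xi\cdot\boldsymbol\xi=0$, its tensor powers are already traceless, so that

$$
\boldsymbol\xi^{\tilde\otimes\ell}\cdot\boldsymbol r^{\tilde\otimes\ell}=(\boldsymbol\xi\cdot\boldsymbol r)^\ell . \tag{2}
$$

All dot products are bilinear.

### B. Scalar-based networks

A *network* is a finite directed acyclic graph, independent of the positions, with a distinguished output node. Each node $a$ carries an equivariant function $F_a(X)$ with values in a nonzero finite-dimensional representation $U_a$ of $O(3)$. There are four kinds of node:

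- An **input** carries one position $\boldsymbol r_j$.
- A **scalar** carries an arbitrary continuous $O(3)$-invariant real function of the whole cloud, and has no incoming edges.
- A **sum** adds the values of any number of predecessors.
- A **map** applies an arbitrary continuous equivariant function to an ordered list of predecessors.

The *cost* is the number of real components that travel along the edges,

$$
\kappa=\sum_{\text{edges }b\to a}\dim U_b .
$$

Nothing is charged for evaluating the scalars or the maps.

A network is *symmetric* if $S_n$ acts on its graph by automorphisms that fix the output and preserve the kinds of node, their spaces, their maps and the order of their arguments. We also require that

$$
F_{\pi a}(\pi X)=F_a(X) \tag{3}
$$

for inputs and scalars. By induction, Eq. (3) then holds for all nodes. This is the usual sharing of weights among identical atoms. It is satisfied by Eq. (1), by frame averages over all pairs or triplets, and by message passing on the complete graph with sum aggregation.

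A network is *elementary* if each node carries one spherical tensor and each map is a CG contraction of two arguments, in a fixed real normalization. This includes multiplication by a scalar or a pseudoscalar. Numerical constants count as scalar nodes.

### C. Results

Our main result is the following.

**Proposition 1.** *Let $V$ be a proper type with $\lambda\ge2$ or a pseudo type with $\lambda\ge0$.*

*(a) Let $n\ge9$ and $m=\lfloor n/4\rfloor$. There are a target $\boldsymbol T$ and a compact set $K$ of clouds of distinct points, with $\max_K|\boldsymbol T|=m$, such that the output $F$ of every symmetric network of cost $\kappa$ satisfies*

$$
\max_{X\in K}|F(X)-\boldsymbol T(X)|\ \ge\ m-\frac{\kappa}{n}. \tag{4}
$$

*(b) For every $n$, every target can be approximated uniformly on any compact set, to any accuracy, by symmetric elementary networks of cost at most $C_\lambda n^2$. The constant depends only on $\lambda$.*

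By part (a), even a relative error of one half requires a cost of about $n^2/8$. Part (b) shows that a constant factor more gives any accuracy.

The proof of part (a) begins by showing that a cheap symmetric network has a familiar shape. Call a node *global* if every even permutation fixes it. Call it *attached to atom $j$* if the even permutations that fix it are exactly those that fix $j$. A *pooling network* is a symmetric network in which every node is global or attached, and no edge joins nodes attached to different atoms.

Under even permutations, attached nodes form orbits of $n$ copies. An orbit is *pooled* if it feeds a global node. The *width* $W$ is the sum of $\dim U_a$ over the pooled orbits, with one term per orbit.

For a fixed central atom, the atomic cluster expansion [3], Allegro [4] and $\lambda$-MCoV all have this form. More generally, a symmetric network with fewer than $\binom n2$ edges is too small to contain an edge for each pair of atoms. It must then be a pooling network with $W\le\kappa/n$. Equation (4) therefore follows from a bound on the width.

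**Proposition 2.** *For $V$, $n$, $\boldsymbol T$ and $K$ as in Proposition 1(a), every pooling network of width $W$ has error at least $m-W$ somewhere on $K$, whatever its cost.*

To prove this we place the atoms on two perpendicular planes, and let $\sigma_1,\sigma_2$ be the corresponding reflections. The cloud need not have any symmetry, but each atom is fixed by one of the reflections.

The Borsuk–Ulam theorem gives a cloud at which all pooled features are invariant under the half-turn $\sigma_1\sigma_2$. At this cloud, an induction through the network shows that they are invariant under each reflection separately. The output then has no component that is odd under both reflections. Such components exist precisely for the tensor types of Proposition 1.

### D. An example

For $u\in[-1,1]$, consider the four-atom molecule

$$
M(u)=\big((u+2,0,0),\ (u-2,0,0),\ (0,u+3,1),\ (0,u-3,1)\big). \tag{5}
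$$

For $\boldsymbol u\in[-1,1]^m$, let $X(\boldsymbol u)$ consist of the molecules $M(u_\alpha)+20\alpha\,\hat{\boldsymbol z}$, with $\alpha=1,\dots,m$. Any remaining atoms are placed at $-20\hat{\boldsymbol z}$, $-40\hat{\boldsymbol z}$ and $-60\hat{\boldsymbol z}$. These clouds form the set $K$. They can be rescaled to fit inside any cutoff sphere.

Now take the anisotropic part of a bond polarizability model,

$$
\boldsymbol A=\sum_{j<k}\phi(|\boldsymbol r_j-\boldsymbol r_k|)\,(\boldsymbol r_j-\boldsymbol r_k)^{\tilde\otimes2},
$$

where $\phi$ is continuous, equals 1 up to distance 6, and vanishes beyond distance 10. Each molecule contributes $-\sum_{\pm,\pm}(u\pm2)(u\pm3)=-4u^2$ to $A_{xy}$.

The proof of Proposition 2 shows that every pooling network with $W<m$ predicts $A_{xy}=0$ at a cloud where $|A_{xy}|\ge4(m-W)$. This cloud has well-separated atoms and no symmetry. The $\lambda$-MCoV model pools $9+(2\lambda+1)^2$ tensor components, independently of $n$. For large $n$, no choice of its radial functions or scalar network can remove the error.

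### E. Weight sharing and exactness

Proposition 1 concerns symmetric networks and uniform approximation. Changing either condition changes the answer.

**Proposition 3.** *For every type $V$, every target can be approximated uniformly on any compact set, to any accuracy, by elementary networks of cost at most $C'_\lambda n$, if these are not required to be symmetric.*

The extra factor of $n$ in Proposition 1 is therefore due to weight sharing.

**Proposition 4.** *For every $n$ and every proper type with $\lambda\ge1$, there is a polynomial target whose exact computation by an elementary network with smooth scalars requires at least $\binom{n+\lambda-1}{\lambda}$ scalar nodes. The network need not be symmetric.*

This is exactly the number of scalars in Corollary 2 of Ref. [2]. That expansion is thus optimal as a smooth identity, although for $\lambda\ge3$ it is much larger than approximation requires.

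## III. Reach the bound: the pair-frame model

### A. Reference frames from pairs

Two vectors $\boldsymbol a$ and $\boldsymbol b$ define two families of tensors of order $\lambda$:

$$
\begin{aligned}
&\boldsymbol a^{\tilde\otimes\mu}\,\tilde\otimes\,\boldsymbol b^{\tilde\otimes(\lambda-\mu)}, && 0\le\mu\le\lambda,\\
&\boldsymbol a^{\tilde\otimes\mu}\,\tilde\otimes\,\boldsymbol b^{\tilde\otimes(\lambda-1-\mu)}\,\tilde\otimes\,(\boldsymbol a\times\boldsymbol b), && 0\le\mu\le\lambda-1 .
\end{aligned} \tag{6}
$$

The first family is proper and the second is pseudo. We write $\boldsymbol E_\mu(\boldsymbol a,\boldsymbol b)$ for the family with the parity of $V$, and $\boldsymbol E'_\mu(\boldsymbol a,\boldsymbol b)$ for the other.

If only rotations mattered, both families could be used directly, as in the pair frames of Refs. [5, 6]. Domina *et al.* point out that this fails for $O(3)$, because the cross product has the wrong parity and can leave the span of the inputs.

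Multiplying $\boldsymbol E'_\mu$ by a pseudoscalar corrects the parity. The difficulty is to find pseudoscalars that do not all vanish when they are needed. Determinants of triplets would work, but there are $\Theta(n^3)$ of them.

### B. Pseudoscalars from atom-centered expansions

A *pair scalar* is a family of continuous invariant functions $g(k,i)$ of the cloud with $g(\pi k,\pi i)(\pi X)=g(k,i)(X)$. Given six pair scalars, we form a spherical expansion around each atom,

$$
\boldsymbol\rho_k^{c\ell}=\sum_{i=1}^n g_c(k,i)\,(\boldsymbol r_i-\boldsymbol r_k)^{\tilde\otimes\ell},\qquad 1\le c\le6,\quad 1\le\ell\le12 . \tag{7}
$$

For each ordered pair we set

$$
\boldsymbol\xi_{kj}=(\boldsymbol r_k\times\boldsymbol r_j)\times\boldsymbol r_k+\mathrm i\,|\boldsymbol r_k|\,(\boldsymbol r_k\times\boldsymbol r_j).
$$

Its real part is a proper vector and its imaginary part is a pseudovector. Since $\boldsymbol\xi_{kj}\cdot\boldsymbol\xi_{kj}=\boldsymbol\xi_{kj}\cdot\boldsymbol r_k=0$, Eq. (2) gives two expressions for the same pseudoscalar:

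$$
s_{kj}^{c\ell}=\operatorname{Im}\big(\boldsymbol\xi_{kj}^{\tilde\otimes\ell}\big)\cdot\boldsymbol\rho_k^{c\ell}
=\sum_i g_c(k,i)\operatorname{Im}\big[(\boldsymbol\xi_{kj}\cdot\boldsymbol r_i)^\ell\big]. \tag{8}
$$

The second expression involves triplets of atoms, but the first costs $O(1)$ per pair once Eq. (7) has been evaluated.

When $\boldsymbol r_k\times\boldsymbol r_j\ne0$, let $\sigma_{kj}$ be the reflection in the plane that these two vectors span.

**Proposition 5.** *There are six pair scalars, depending only on $n$, such that the following hold for every non-collinear cloud $X$.*

*(i) There is a pair with $\boldsymbol r_k\times\boldsymbol r_j\ne0$ for which $\sigma_{kj}\in G(X)$ or some $s^{c\ell}_{kj}$ is nonzero.*

*(ii) Suppose that no nonzero position lies on a rotation axis of $X$ of order seven or more. Then there is an atom $k$ such that every $Q\in O(3)$ fixing $\boldsymbol r_k$ and all the $\boldsymbol\rho_k^{c\ell}$ belongs to $G(X)$.*

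The features of a given atom can have an accidental symmetry that the cloud does not share. The proposition limits what can happen at all atoms simultaneously. Each inequivalent atom contributes at most five parameters to a simultaneous failure, while the six channels impose at least six conditions on it. Atoms on high-order axes are an exception to this count, and we give them zero weight.

### C. The architecture

The model of Proposition 1(b) is

$$
F(X)=\sum_{k,j}\Big[\sum_\mu f_\mu(k,j)\,\boldsymbol E_\mu(\boldsymbol r_k,\boldsymbol r_j)
+\sum_{\mu,c,\ell}f_{\mu c\ell}(k,j)\,s^{c\ell}_{kj}\,\boldsymbol E'_\mu(\boldsymbol r_k,\boldsymbol r_j)\Big]. \tag{9}
$$

Only the pair scalars $f$ depend on the target, and their number is independent of $n$. The tensor operations are maximal couplings, cross products and dot products.

For a proper target, Eq. (9) is a sum of the three-vector expressions of Ref. [2], with

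$$
\boldsymbol q_1=\boldsymbol r_k,\qquad \boldsymbol q_2=\boldsymbol r_j,\qquad \boldsymbol q_3=s_{kj}^{c\ell}\,\boldsymbol r_k\times\boldsymbol r_j .
$$

The third vector is proper. It vanishes whenever the cloud lies in a plane through the origin, so it always lies in the span of the inputs.

### D. Per-atom targets

Born charges and Raman tensors are attached to individual atoms. Such targets are families of continuous equivariant maps with $\boldsymbol T_{\pi j}(\pi X)=\boldsymbol T_j(X)$. The corresponding networks have $n$ outputs, which are permuted by $S_n$.

**Corollary 6.** *Consider a compact set of clouds, each of which is collinear or satisfies the hypothesis of Proposition 5(ii). On this set, all $n$ tensors of a per-atom target can be approximated uniformly, to any accuracy, by a symmetric network of total cost $O_\lambda(n^2)$.*

The cost per output is then linear in $n$. Reference [2] suggests that a degeneracy at one atom can be resolved at another. Proposition 5(ii) and this corollary give a rigorous version of that idea for the features of Eq. (7).

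### E. Comparison with earlier results

The universality theorems of Refs. [7, 8] let the angular order and the number of features grow. Cen *et al.* [9] combine complete scalars with a full-rank tensor basis, which they construct for each asymmetric cloud. Lin *et al.* [10] remove accidental symmetries from generic global features by taking a multiplicity larger than the dimension of the data. Dym *et al.* [11] show that vector message passing is complete for invariants, with a number of heads linear in $n$ for separating all clouds at once. In Eq. (9), both the channels and the angular orders are bounded independently of $n$, and no configuration is excluded.

Known obstructions include the impossibility of continuous canonicalization [12] and the failure of truncated tensor bases at symmetric structures [2, 13]. Proposition 1(a) applies to one fixed target and to every symmetric network fitted to it. We do not know of an earlier superlinear cost bound that survives when all scalars are free.

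Several ingredients come from other work. Wagstaff *et al.* [14] used the Borsuk–Ulam theorem to bound the width of sum pooling for a scalar target, which would be free in our model. The argument that small symmetric circuits have nodes tied to few indices comes from the theory of symmetric circuits [15], recently applied to set networks in Ref. [16]. Our dimension count is of the kind used by Dym and Gortler [17].

## IV. Discussion

With fixed symmetric wiring, the tensor part of a universal scalar-based model has linear cost for proper vectors and quadratic cost for all higher proper tensors and all pseudotensors. The lack of universality of $\lambda$-MCoV is thus shared by every pooling network of bounded width. Conversely, operations on triplets or larger groups of atoms are never needed for uniform approximation.

The scope of these statements is set by the model. We do not bound the cost or the conditioning of the scalars, and the constants in Eq. (7) have not been optimized. The lower bound concerns worst-case error and says nothing about average error on a data set. It does not cover derivatives of the scalars supplied for free, or arbitrary symmetric aggregation functions in place of sums. A model that selects its edges from the geometry, for instance through a second neighbor list, is charged here for every edge that it could use.

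For the design of models, the results suggest that a bounded amount of tensor information exchanged between pairs of atoms can achieve what no bounded number of pooled channels can. We have not tested Eq. (9) numerically.

## Appendices

### A. The lower bound

Let $\sigma_1$ and $\sigma_2$ reverse the $x$ and $y$ coordinates respectively, and put $R=\sigma_1\sigma_2$. The clouds $X(\boldsymbol u)$ of Sec. II D have two properties. Every atom is fixed by $\sigma_1$ or by $\sigma_2$. Moreover,

$$
R\,X(\boldsymbol u)=\pi_0X(-\boldsymbol u), \tag{A.1}
$$

where $\pi_0$ exchanges the first two and the last two atoms of each molecule. This permutation is even.

**The target.** Choose a unit tensor $\boldsymbol v\in V$ with $\sigma_1\boldsymbol v=\sigma_2\boldsymbol v=-\boldsymbol v$. For a proper type with $\lambda\ge2$, take the real harmonic with azimuthal dependence $\sin2\varphi$. For a pseudo type, take the axially symmetric harmonic. In both cases $R\boldsymbol v=\boldsymbol v$.

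We define a function $\boldsymbol t$ on translated and reordered copies of $QM(u)$ by

$$
\boldsymbol t=u^2\,Q\boldsymbol v .
$$

To see that this is consistent, suppose that $QM(u)$ is a translate of $M(u')$ as a set. The pair along $y$ has length 6, and all other distances are at most $\sqrt{26}$. Hence the pair along $y$ is sent to the pair along $y$, the pair along $x$ is sent to the pair along $x$, and $Q=\operatorname{diag}(\epsilon_1,\epsilon_2,\epsilon_3)$.

The vector joining the midpoints of the two pairs is $(-u,u,1)$, and it must be sent to $(-u',u',1)$. Thus $\epsilon_3=1$ and $u'=\epsilon_1u=\epsilon_2u$. Either $u=u'=0$, or $u'=\pm u$ and $Q\in\{1,R\}$. In both cases $u^2Q\boldsymbol v=u'^2\boldsymbol v$.

The centered copies form a quotient of the compact space $O(3)\times S_4\times[-1,1]$, so $\boldsymbol t$ is continuous on them. Extend it to all centered quadruples by the Tietze theorem, average over $O(3)\times S_4$, and extend by translation invariance. Finally, multiply it by a continuous function of the diameter that equals 1 up to 6 and vanishes beyond 10.

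Let $\boldsymbol T$ be the sum of $\boldsymbol t$ over all four-element sets of atoms. On $K$ only the molecules contribute, so

$$
\boldsymbol T(X(\boldsymbol u))=\Big(\sum_\alpha u_\alpha^2\Big)\boldsymbol v,\qquad \max_K|\boldsymbol T|=m . \tag{A.2}
$$

**Lemma A.1.** *If $W<m$, every continuous odd map $[-1,1]^m\to\mathbb R^W$ has a zero with at least $m-W$ coordinates equal to $\pm1$.*

*Proof.* This is a standard consequence of the Borsuk–Ulam theorem. The case $W=0$ is trivial. Otherwise, the points with at least $m-W$ such coordinates form the $W$-skeleton of the cube. The skeleton is $(W-1)$-connected and does not contain the origin. It therefore admits a continuous odd map from the sphere $S^W$ (Ref. [18], Sec. 5.3). The composite odd map $S^W\to\mathbb R^W$ has a zero. ∎

**Proof of Proposition 2.** We may assume $W<m$. For each pooled orbit $o$, put $P_o=\sum_{a\in o}F_a$. By Eq. (3), $P_o$ is invariant under even permutations. Equation (A.1) then gives

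$$
P_o(X(-\boldsymbol u))=R\,P_o(X(\boldsymbol u)).
$$

Consequently the map $\boldsymbol u\mapsto\big((1-R)P_o(X(\boldsymbol u))\big)_o$ is odd, with values in $\mathbb R^W$. Let $\boldsymbol u^*$ be a zero given by Lemma A.1. From now on all nodes are evaluated at $X(\boldsymbol u^*)$, so that $RP_o=P_o$ for every pooled orbit.

We prove the following two claims together, by induction along the graph:

- The value of a global node is fixed by both $\sigma_1$ and $\sigma_2$.
- The value of a node attached to $j$ is fixed by each of these reflections that fixes $\boldsymbol r_j$.

Scalars satisfy the claims trivially. If an input $a$ carries $\boldsymbol r_j$, then $\pi a$ carries $\boldsymbol r_{\pi(j)}$ by Eq. (3). Hence $a$ is attached to $j$ and satisfies the second claim.

The predecessors of a node attached to $j$ are global or attached to $j$. Sums and equivariant maps preserve the property of being fixed by a reflection, so the second claim passes to this node.

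A global map has only global predecessors, because permutations preserve the order of its arguments. It therefore satisfies the first claim.

The predecessors of a global sum consist of global nodes and whole pooled orbits. For each such orbit, the induction hypothesis shows that every term of $P_o$ is fixed by $\sigma_1$ or by $\sigma_2$. The two reflections commute, so

$$
(1-\sigma_1)(1-\sigma_2)P_o=0 .
$$

The equality $RP_o=P_o$ means that $\sigma_1P_o=\sigma_2P_o$. Substituting gives

$$
0=(1-\sigma_1)^2P_o=2(1-\sigma_1)P_o .
$$

Thus $P_o$ is fixed by both reflections, which completes the induction.

The output is global, so it is fixed by $\sigma_1$ and is orthogonal to $\boldsymbol v$. By Eq. (A.2), its error is at least $\sum_\alpha(u^*_\alpha)^2\ge m-W$. ∎

**Proof of Proposition 1(a).** We use the following fact. For $n\ge9$, a subgroup of the alternating group $A_n$ of index less than $\binom n2$ is either $A_n$ or the stabilizer of one point (Ref. [19], Theorem 5.2A with $r=2$).

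We may assume $\kappa<mn$, since otherwise Eq. (4) is trivial. The graph then has at most $\kappa<n^2/4<\binom n2$ edges. Delete all isolated nodes except the output.

The stabilizer in $A_n$ of any edge has index less than $\binom n2$, so it contains the stabilizer of some atom $j$. That subgroup is maximal in $A_n$. Each endpoint of the edge is therefore global or attached to $j$, and the network is a pooling network.

A pooled orbit has $n$ nodes, each with an outgoing edge, and different orbits use different edges. Hence $nW\le\kappa$, and Proposition 2 gives Eq. (4). ∎

### B. The upper bound

#### B.1 From spanning to approximation

**Lemma B.1.** *Let $\boldsymbol T$ and finitely many $\boldsymbol B_\alpha$ be continuous equivariant maps into $V$. Suppose that $\boldsymbol T(X)\in\operatorname{span}_\alpha\boldsymbol B_\alpha(X)$ throughout a compact set. Define*

$$
S=\sum_\alpha\boldsymbol B_\alpha\boldsymbol B_\alpha^{\mathsf T},\qquad f_\alpha=\boldsymbol B_\alpha\cdot(S+\varepsilon)^{-1}\boldsymbol T . \tag{B.1}
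$$

*Then the $f_\alpha$ are continuous invariants, and $\sum_\alpha f_\alpha\boldsymbol B_\alpha\to\boldsymbol T$ uniformly on that set as $\varepsilon\downarrow0$.*

*Proof.* Continuity and invariance follow from the formula. The residual is $\varepsilon(S+\varepsilon)^{-1}\boldsymbol T$. Since $\boldsymbol T$ lies in the range of the positive semidefinite matrix $S$, the norm of the residual decreases monotonically to zero at each point. Dini's theorem makes the convergence uniform. ∎

If $\boldsymbol T$ is permutation invariant and the $\boldsymbol B_\alpha$ are permuted as in Eq. (3), then Eq. (B.1) shows that the $f_\alpha$ are permuted in the same way.

**Lemma B.2.** *Let $\boldsymbol a\times\boldsymbol b\ne0$, and let $\sigma$ be the reflection in their plane. The tensors $\boldsymbol E_\mu(\boldsymbol a,\boldsymbol b)$ span the subspace of $V$ fixed by $\sigma$. Together with the $s\boldsymbol E'_\mu(\boldsymbol a,\boldsymbol b)$, for any nonzero pseudoscalar $s$, they span $V$.*

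*Proof.* Identify symmetric traceless tensors with homogeneous polynomials modulo $x^2+y^2+z^2$. Maximal coupling then becomes multiplication of linear forms. Choose the $z$ axis along $\boldsymbol a\times\boldsymbol b$. By the relation $z^2=-x^2-y^2$, every class has a unique representative $p(x,y)+z\,q(x,y)$.

The two families in Eq. (6) span the classes $p$ and the classes $zq$, respectively. On a proper type, $\sigma$ fixes the former and reverses the latter. On a pseudo type it does the opposite. ∎

**Collinear clouds.** If $X\ne0$ is collinear, $\boldsymbol T(X)$ is fixed by all rotations about its line and all reflections containing that line. For a proper type it is therefore a multiple of $\boldsymbol r_k^{\tilde\otimes\lambda}$, for any $\boldsymbol r_k\ne0$. For a pseudo type it vanishes. At $X=0$ it vanishes unless it is a proper scalar. In every case it lies in the span of the $\boldsymbol E_\mu(\boldsymbol r_k,\boldsymbol r_j)$.

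#### B.2 Removing the high-order axes

Let $\Omega$ be the set of rotations through angles $2\pi/p$, with $7\le p\le n+7$, about arbitrary axes. It is compact and invariant under conjugation. Define

$$
\omega_k(X)=|\boldsymbol r_k|\min_{Q\in\Omega,\ \pi\in S_n}\big(|Q\boldsymbol r_k-\boldsymbol r_k|+\|QX-\pi X\|\big).
$$

These functions are continuous, semialgebraic and $O(3)$-invariant, and they are permuted with the atoms. Call $k$ *active* if $\omega_k>0$.

A rotation axis of a non-collinear cloud has order at most $n$. In such a cloud, an atom is therefore inactive exactly when it lies at the origin or on an axis of order at least seven.

Define the *reduced cloud* $Y=(y_1,\dots,y_n)$ by $y_i=(\omega_i,\omega_i\boldsymbol r_i)\in\mathbb R^4$. It determines the active positions and discards the others. Let $O(3)$ act on the last three coordinates. Write $H\supseteq G(X)$ for the symmetry group of the multiset $Y$, and $H_k$ for the stabilizer of $y_k$ in $H$.

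**Lemma B.3.** *If $X$ is non-collinear, there is an active atom and $H$ is finite. For every active $k$ we have $|H_k|\le12$, and there is a $j$ with $\boldsymbol r_k\times\boldsymbol r_j\ne0$ such that every element of $H$ fixing $\boldsymbol r_j$ lies in $G(X)$. If all nonzero positions are active, then $H=G(X)$.*

*Proof.* Suppose first that all nonzero positions are active. Then $Y$ determines $X$, and $H=G(X)$. The group $H_k$ contains at most six rotations, so $|H_k|\le12$. Any $j$ off the line of $\boldsymbol r_k$ has the required property.

Otherwise some $\boldsymbol r_j\ne0$ lies on an axis of order at least seven. A finite rotation group with such an axis is cyclic or dihedral, and any other axis of it has order two. The active atoms are thus exactly those off the line of $\boldsymbol r_j$. They exist, and they include the vertices of a regular polygon with at least seven sides. Hence $H$ is finite.

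The same classification, applied to the rotations in $H$, gives $|H_k|\le4$ for active $k$. An element of $H$ that fixes $\boldsymbol r_j$ permutes the active positions and fixes all the others. It therefore lies in $G(X)$. ∎

#### B.3 Choosing the weights

For an active atom $k$, let $\boldsymbol\xi$ be a nonzero complex vector with $\boldsymbol\xi\cdot\boldsymbol\xi=\boldsymbol\xi\cdot\boldsymbol r_k=0$. Then $\boldsymbol r\mapsto\boldsymbol\xi\cdot\boldsymbol r$ is a complex coordinate on the plane perpendicular to $\boldsymbol r_k$. For $Q\in O(3)$ fixing $\boldsymbol r_k$, consider the equations

$$
\sum_i g_c(k,i)\big[(\boldsymbol\xi\cdot Q\boldsymbol r_i)^\ell-(\boldsymbol\xi\cdot\boldsymbol r_i)^\ell\big]=0,
\qquad 1\le c\le6,\quad1\le\ell\le12 . \tag{B.2}
$$

Two choices of $\boldsymbol\xi$ differ by a complex factor and possibly by conjugation. The $g_c$ are real, so these conditions do not depend on the choice.

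**Lemma B.4.** *There are six pair scalars such that every non-collinear cloud has an active atom $k$ with the following property: every $Q$ that fixes $\boldsymbol r_k$ and satisfies Eq. (B.2) belongs to $H$.*

*Proof.* Consider polynomials $P(p,p',Y)$ on $\mathbb R^4\times\mathbb R^4\times(\mathbb R^4)^n$ that are invariant under $O(3)\times S_n$, where $S_n$ acts on $Y$ only. The invariant polynomials of a compact group are finitely generated and separate its orbits. Lagrange interpolation in the generators therefore gives a finite-dimensional space $\mathcal P$ of invariants that can take any prescribed values on any $n^2$ or fewer distinct orbits.

For $(P_1,\dots,P_6)\in\mathcal P^6$, set

$$
g_c(k,i)=\omega_i\,P_c(y_k,y_i,Y).
$$

These are pair scalars. Inactive atoms drop out of Eq. (B.2), which thus depends on the cloud only through $Y$. We show that almost every element of $\mathcal P^6$ works.

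*Parameters of a failure.* Suppose that every active atom of some non-collinear cloud admits a solution $Q\notin H$. The finite subgroups of $O(3)$ fall into countably many conjugacy classes. After transforming the cloud, we may assume that $H$ belongs to a fixed countable list.

Choose atoms $k_1,\dots,k_t$ that represent the $H$-orbits of nonzero points of $Y$, so that $t\ge1$. Each $y_i$ is then zero or the image of some $y_{k_a}$ under a specified element of $H$. There are countably many choices of these discrete data, and we fix one.

Let $\mathcal S$ be the set of tuples $(Y,Q_1,\dots,Q_t)$ such that $Y$ is the reduction of a non-collinear cloud with these data, and each $Q_a\notin H$ fixes $\boldsymbol r_{k_a}$. This set is semialgebraic. The points $y_{k_a}\in\mathbb R^4$ determine $Y$, and each $Q_a$ lies in a one-dimensional group. Hence

$$
\dim\mathcal S\le5t .
$$

*Conditions imposed by a failure.* Fix a point of $\mathcal S$. Equations (B.2) for the $t$ pairs $(k_a,Q_a)$ impose the same linear conditions on each $P_c$. We claim that these conditions have rank at least $t$.

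Since $Q_a$ does not preserve the multiset $Y$, there is an $H_{k_a}$-orbit $O_a$ of nonzero points of $Y$ with $Q_aO_a\ne O_a$. The points of $O_a$ have a common multiplicity, a common weight $\omega$, and a common height along $\boldsymbol r_{k_a}$. The map $Q_a$ preserves the weight and the height.

As $\boldsymbol r$ runs over the positions in $O_a$, the numbers $\boldsymbol\xi\cdot\boldsymbol r$ and $\boldsymbol\xi\cdot Q_a\boldsymbol r$ therefore form two different subsets of $\mathbb C$. These subsets have the same size, which is at most 12 by Lemma B.3. By Newton's identities, their power sums differ for some $\ell\le12$.

Two triples $(y_k,y_i,Y)$ and $(y_{k'},y_{i'},Y)$ lie in the same orbit exactly when an element of $H$ sends $(y_k,y_i)$ to $(y_{k'},y_{i'})$. We can thus choose $P^{(a)}\in\mathcal P$ with

$$
P^{(a)}(y_{k_b},y_i,Y)=\begin{cases}1&\text{if }b=a\text{ and }y_i\in O_a,\\0&\text{otherwise.}\end{cases}
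$$

This polynomial violates an equation belonging to $k_a$ and contributes zero to those belonging to every other $k_b$. No nontrivial linear combination of $P^{(1)},\dots,P^{(t)}$ satisfies all the equations, which proves the claim.

*Conclusion.* Over each point of $\mathcal S$, the solutions have codimension at least $6t$ in $\mathcal P^6$. By the dimension theory of semialgebraic sets [20], the solution set in $\mathcal S\times\mathcal P^6$ has dimension at most

$$
5t+\dim\mathcal P^6-6t<\dim\mathcal P^6 .
$$

Its projection to $\mathcal P^6$ has measure zero. So does the union of these projections over the countably many discrete data. ∎

#### B.4 Proofs of the statements

**Proof of Proposition 5.** Take $k$ from Lemma B.4 and $j$ from Lemma B.3. The real part of $\boldsymbol\xi_{kj}$ lies in the plane of the pair, and its imaginary part is normal to that plane. Hence

$$
\boldsymbol\xi_{kj}\cdot\sigma_{kj}\boldsymbol r=\overline{\boldsymbol\xi_{kj}\cdot\boldsymbol r}.
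$$

If all the $s^{c\ell}_{kj}$ vanish, Eq. (8) shows that $Q=\sigma_{kj}$ satisfies Eq. (B.2). Thus $\sigma_{kj}\in H$. Since it fixes $\boldsymbol r_j$, it lies in $G(X)$. This proves (i).

Under the hypothesis of (ii), Lemma B.3 gives $H=G(X)$. If $Q$ fixes $\boldsymbol r_k$ and every $\boldsymbol\rho_k^{c\ell}$, contracting $Q\boldsymbol\rho_k^{c\ell}-\boldsymbol\rho_k^{c\ell}=0$ with $\boldsymbol\xi^{\tilde\otimes\ell}$ gives Eq. (B.2). Hence $Q\in G(X)$. ∎

**Proof of Proposition 1(b).** We first check that $\boldsymbol T(X)$ always lies in the span of the tensors in Eq. (9). Collinear clouds were treated in Sec. B.1. For any other cloud, take the pair of Proposition 5(i). If some $s_{kj}^{c\ell}$ is nonzero, the tensors of this pair span $V$ by Lemma B.2. Otherwise $\boldsymbol T(X)$ is fixed by $\sigma_{kj}$, and it lies in the span of the $\boldsymbol E_\mu(\boldsymbol r_k,\boldsymbol r_j)$.

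Lemma B.1 now supplies pair scalars $f$ that achieve any prescribed accuracy.

Equation (7) requires a bounded number of operations for each pair $(k,i)$. The real and imaginary parts of $\boldsymbol\xi_{kj}^{\tilde\otimes\ell}$ are obtained recursively by real maximal couplings. Thus Eqs. (8) and (9) require $O_\lambda(1)$ sums and CG contractions for each pair $(k,j)$, on tensors of order at most $\max(\lambda,12)$. The same operations are used for all pairs. The network is therefore symmetric and elementary, with cost $O_\lambda(n^2)$. ∎

**Proof of Corollary 6.** The tuple $p_{jk}=(\boldsymbol r_j,\boldsymbol r_k,(\boldsymbol\rho_k^{c\ell})_{c,\ell})$ belongs to a representation $U$ that does not depend on $n$. By Hilbert's finiteness theorem, finitely many equivariant polynomials $\Phi_\beta:U\to V$ generate all the others over the invariants.

Their values at any $p\in U$ span all tensors fixed by the stabilizer of $p$. Indeed, such a tensor $\boldsymbol v$ defines a continuous equivariant map $Qp\mapsto Q\boldsymbol v$ on the orbit of $p$. Approximating this map by polynomials and averaging over $O(3)$ shows that $\boldsymbol v$ lies in the closure of the span, and hence in the span.

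For a non-collinear cloud, choose $k$ as in Proposition 5(ii). For a collinear cloud, choose $\boldsymbol r_k\ne0$ if possible, and any $k$ otherwise. In each case, a transformation that fixes $p_{jk}$ is a symmetry of $X$ that fixes $\boldsymbol r_j$. It therefore fixes $\boldsymbol T_j(X)$.

It follows that $\boldsymbol T_j(X)$ lies in the span of the $\Phi_\beta(p_{jk})$. Applying Lemma B.1 for each $j$ gives approximations

$$
\sum_{k,\beta}f_\beta(j,k)\,\Phi_\beta(p_{jk}),
$$

and Eq. (B.1) shows that the $f_\beta$ are pair scalars. The total cost is $O_\lambda(n^2)$. ∎

### C. Networks without weight sharing

**Proof of Proposition 3.** Let $L(X)$ be the span of the positions. We construct, at linear cost, $O(n)$ triples of vectors in $L(X)$ such that at least one triple always spans $L(X)$.

Put $N=8n$. There is an acyclic graph with $N$ inputs, $N$ outputs and $O(N)$ edges in which any $q$ inputs can be joined to any $q$ outputs by vertex-disjoint paths. Such a graph is called a superconcentrator [21].

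Feed the positions to $n$ of its inputs and zero to the others. Give each edge a constant weight, and let each vertex add its weighted inputs. The outputs $\boldsymbol p_1,\dots,\boldsymbol p_N$ are linear combinations of the positions.

Each $n\times n$ minor of the coefficient matrix is a nonzero polynomial in the weights. To see this, put weight 1 on $n$ disjoint paths and weight 0 elsewhere. For generic weights, any $n$ outputs therefore span $L(X)$ for every $X$.

A proper subspace of $L(X)$ thus contains fewer than $N/8$ outputs. Drawing three indices in succession shows that the set $\mathcal R_X$ of index triples whose vectors span $L(X)$ has density at least $5/8$ in $\{1,\dots,N\}^3$.

We next bound the Vapnik–Chervonenkis (VC) dimension of the family $\{\mathcal R_X\}$. Membership of a triple is determined by $\dim L(X)$ and by which of the 19 minors of its $3\times3$ matrix vanish. These minors have degree at most three in $3n$ variables.

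A list of $M$ polynomials of degree at most $d$ in $v$ variables has at most $\binom{Md+v}{v}$ zero patterns [22]. If $q$ triples are shattered, then

$$
2^q\le4\binom{57q+3n}{3n}\le4\big(e(19q/n+1)\big)^{3n},
$$

which forces $q=O(n)$.

By the $\varepsilon$-net theorem [23], a family of sets of density greater than $1/2$ and VC dimension $D$ is met by some set of $O(D+1)$ elements. Hence a fixed list of $O(n)$ triples meets every $\mathcal R_X$.

For each listed triple, let $s$ be its determinant. Form $\boldsymbol E_\mu(\boldsymbol a,\boldsymbol b)$ and $s\boldsymbol E'_\mu(\boldsymbol a,\boldsymbol b)$ for all $\boldsymbol a,\boldsymbol b$ in the triple. Consider a triple that spans $L(X)$:

- If $\dim L(X)=3$, its tensors span $V$ by Lemma B.2.
- If $\dim L(X)=2$, the reflection in $L(X)$ belongs to $G(X)$, and Lemma B.2 shows that their span contains $\boldsymbol T(X)$.
- If $\dim L(X)\le1$, the argument for collinear clouds applies.

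Lemma B.1 completes the proof, with total cost $O_\lambda(n)$. ∎

### D. Exact representations

**Proof of Proposition 4.** Restrict to the clouds $\boldsymbol r_j=(\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j,j)$, with $\zeta\in\mathbb C^n$. Expand each node in its formal Taylor series in $\zeta$ and $\bar\zeta$ at the origin, and then set $\bar\zeta=0$. This operation respects sums and products.

A scalar is invariant under $\zeta\mapsto e^{\mathrm i\varphi}\zeta$, so only its constant term survives. For a fixed elementary graph with $s$ scalar nodes, the surviving part of the output therefore depends polynomially on $s$ real numbers.

Contract the output with $(\hat{\boldsymbol x}+\mathrm i\hat{\boldsymbol y})^{\tilde\otimes\lambda}$, and take the real parts of the coefficients of degree $\lambda$ in $\zeta$. This defines a polynomial map

$$
\mathbb R^s\to\mathbb R^D,\qquad D=\binom{n+\lambda-1}{\lambda}.
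$$

If $s<D$, its image has measure zero. There are countably many elementary graphs, so some real form of degree $\lambda$ lies outside all these images.

Now consider the polynomial targets

$$
\boldsymbol T=\sum_{j_1,\dots,j_\lambda}A\big(|\boldsymbol r_{j_1}|^2,\dots,|\boldsymbol r_{j_\lambda}|^2\big)\ \boldsymbol r_{j_1}\tilde\otimes\cdots\tilde\otimes\boldsymbol r_{j_\lambda},
$$

where $A$ is a real polynomial. By Eq. (2), the same operations send $\boldsymbol T$ to

$$
\sum_{j_1,\dots,j_\lambda}A(j_1^2,\dots,j_\lambda^2)\,\zeta_{j_1}\cdots\zeta_{j_\lambda}.
$$

By polynomial interpolation, every real form of degree $\lambda$ arises in this way, including one outside all the images above. ∎
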